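\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbf E}
\newcommand{\SA}{|S\times A|}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\CI}{\operatorname{CI}}
\newcommand{\umax}{U_{\max}}
\newcommand{\emax}{E_{\max}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_{\T}}
\newcommand{\ind}[1]{[\![#1]\!]}
\newcommand{\subsubsect}[1]{\par\vspace{1.2ex}\noindent{\bf #1.}}

\title{\bf A Short Proof of the PAC Bound for Discounted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

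\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the upper bound of Lattimore and Hutter on the sample-complexity of UCRL in discounted Markov Decision Processes (MDPs), which is cubic in the horizon. After a small quadratic correction, the gap between the optimistic value and the value actually obtained satisfies a one-step inequality whose errors form a harmonic sum. A single supermartingale then counts the mistakes. The argument covers every accuracy and any number of next-states, and it reduces the logarithmic factors.
\end{abstract}

\tableofcontents

\section{Introduction}

An agent in an unknown discounted MDP makes a \emph{mistake} whenever the value of its future behaviour is more than $\epsilon$ below optimal. A PAC bound limits the number of mistakes with probability $1-\delta$ \citep{Kak03}. For MDPs with two possible next-states per state/action pair, \citet[Theorem 3]{LH12} gave a version of Upper Confidence Reinforcement Learning (UCRL) with the bound
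\[
\tilde O\left(\frac{\SA}{\epsilon^2(1-\gamma)^3}\log\frac1\delta\right),
\]
together with a lower bound of the same order.

Their proof sorts states by discounted weight and by knownness. It bounds the model's error by a recursion over higher moments of the value function and the variance bound of \citet{Sob82}, and then counts exploration phases class by class. \citet{LH14} extend the result to more next-states, and \citet{DB15} adapt the method to episodic problems. \citet{ZZJ21} obtain the cubic rate in general MDPs for sufficiently small $\epsilon$, using multi-stage updates and variance reduction.

We replace this machinery by two elementary facts. Lemma \ref{lem:step} compares one step of the model with one step of the true MDP by completing a square. Lemma \ref{lem:count} turns a one-step inequality into a bound on a sum over all time. No weights, classes of states, exploration phases, horizon truncation or total-variance bounds appear. The only outside results in the main proof are the inequalities of Hoeffding and Bernstein for coin tosses.

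Several ingredients have precedents. The closest is in the episodic analysis of \citet{LO25}, who split a Bernstein bound into a variance term and a $1/n$ term and absorb the former in a quadratic correction. Comparing means through Hellinger-type distances and variances is the approach of \citet{WOA24} and \citet{WZL24}. \citet{ZZJ21} charge mistakes to clipped errors along the trajectory, and Lemma \ref{lem:count} is a relative of the exponential moment bound of \citet{Kha59}. What we add is to apply the correction directly to the gap between the model and the agent's own non-stationary value, so that one inequality does all the work.

One point concerns the statement itself. The confidence lemma of \citet[Lemma 6]{LH12} applies inequalities for a fixed sample size at random sample sizes, and we do not see how to justify it as printed. We repair it by rounding sample sizes down to the algorithm's own update thresholds, keeping every constant. Deterministic sample sizes are also used by \citet{DB15}. Section \ref{sec:round} proves the bound without rounding as well. There the algorithm is unchanged if $\SA$ is at least four times its logarithmic confidence level, and otherwise it is given a slightly smaller $\delta$.

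\section{Notation}

\subsubsect{General}
We write $x_+:=\max\{x,0\}$ and $\ind{\cdot}$ for an indicator. Logarithms are natural unless a base is shown. For a distribution $p$ and a function $u$ on a finite set, $p\cdot u$ is the mean of $u$. Scalar functions act on vectors coordinatewise.

\subsubsect{Markov Decision Process}
The true MDP $M=(S,A,p,r,\gamma)$ has finite state and action sets, known rewards $r:S\to[0,1]$, discount $\gamma\in(0,1)$ and unknown next-state distributions $p_{s,a}$. Its optimal value function is $V^*$. The agent $\pi$ takes action $a_t$ in state $s_t$, and $\E_t$ is expectation given the history $s_{1:t}$. The agent's value is
\[
V^\pi(s_{1:t}):=\E_t\sum_{j\ge0}\gamma^jr(s_{t+j}),
\]
which includes the effect of all future learning. Time-step $t$ is a mistake if $V^*(s_t)-V^\pi(s_{1:t})>\epsilon$. Fix $\epsilon>0$ and $\delta\in(0,1)$, and put
\[
h:=\frac1{1-\gamma},\qquad \lambda:=\epsilon(1-\gamma).
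\]
We assume $\lambda<1$ and $|A|\ge2$, since otherwise there are no mistakes.

\begin{assumption}\label{ass}
Each $p_{s,a}$ is supported on a known set of at most $C\le|S|$ states.
\end{assumption}

The setting of \citet{LH12} is $C=2$. Every MDP satisfies the assumption with $C=|S|$.

\section{Estimation}

For $x\in[0,1]$ and $b>0$ define the confidence width
\[
\CI(x,b):=\min\left\{\sqrt{2bx(1-x)}+\tfrac23b,\ \sqrt{b/2}\right\}.
\]
If $\hat x_n$ is the mean of $n$ independent Bernoulli$(x)$ variables, then the inequalities of Bernstein and Hoeffding give
\begin{equation}\label{eq:conc}
P\{|\hat x_n-x|>\CI(x,b)\}\le2e^{-nb}.
\end{equation}

Widths of this kind lead to an error of about $\sqrt{b\sigma^2}$ in the mean of a function with variance $\sigma^2$. This is at most $\lambda\sigma^2+b/\lambda$, and $\lambda\sigma^2$ is exactly the slack in Jensen's inequality for a quadratic with leading coefficient $\lambda$. We therefore pass the model's values through
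\[
g(x):=x+\lambda\left(x-\tfrac12\right)^2-\tfrac\lambda2 .
\]
The function $g$ is convex, and on $[0,1]$ it satisfies
\begin{equation}\label{eq:g}
x-\lambda/2\le g(x)\le x-\lambda/4,\qquad |g'(x)|\le2.
\end{equation}

\begin{lemma}\label{lem:step}
Let $p,\tilde p,\hat p$ be distributions on a set of at most $C$ points, with $|p_i-\hat p_i|\le\CI(p_i,b)$ and $|\tilde p_i-\hat p_i|\le\CI(\tilde p_i,b)$ for all $i$. Then every $[0,1]$-valued $u$ satisfies
\[
g(\tilde p\cdot u)\le p\cdot g(u)+96Cb/\lambda .
\]
\end{lemma}

\begin{proof}
Suppose $d:=|\sqrt x-\sqrt y|>2\sqrt b$. Since $|x-y|\ge\max\{d\sqrt x,d^2\}$, we get $\CI(x,b)\le d\sqrt{x/2}+d^2/6<|x-y|$. Hence $\sqrt{p_i}$ and $\sqrt{\tilde p_i}$ both lie within $2\sqrt b$ of $\sqrt{\hat p_i}$. They differ by at most $4\sqrt b$, so
\[
|\tilde p_i-p_i|\le8\sqrt{bp_i}+16b .
\]
Put $\mu:=\tilde p\cdot u$ and $y_i:=u_i-\mu\in[-1,1]$. Then $\tilde p\cdot y=0$ and $g(u_i)=g(\mu)+g'(\mu)y_i+\lambda y_i^2$. Therefore
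\begin{align*}
g(\mu)-p\cdot g(u)&=\sum_i\left[g'(\mu)(\tilde p_i-p_i)y_i-\lambda p_iy_i^2\right]\\
&\le\sum_i\left[32b+16\sqrt{bp_i}\,|y_i|-\lambda p_iy_i^2\right]\le C\left(32b+64b/\lambda\right),
\end{align*}
where the last step uses $16\sqrt b\,z-\lambda z^2\le64b/\lambda$. The claim follows because $\lambda<1$.
\end{proof}

\section{Upper Confidence Reinforcement Learning Algorithm}

The algorithm has three parameters: a finite set $\T$ of positive integers called \emph{checkpoints}, an integer delay $H\ge0$ and a confidence level $L$. Let $\rd n$ be the largest element of $\T\cup\{0\}$ that is at most $n$.

\begin{algorithm}[ht]
\caption{UCRL}\label{alg}
In each episode $k=1,2,\dots$ do the following.
\begin{enumerate}\itemsep0pt
\item For each pair set $n_k(s,a):=\rd{\text{number of visits to }(s,a)\text{ so far}}$. Let $\hat p_{s,a}$ be the empirical distribution of the first $n_k(s,a)$ transitions from $(s,a)$.
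\item Let $\M_k$ consist of the MDPs with the known rewards and supports such that $|\tilde p^{s'}_{s,a}-\hat p^{s'}_{s,a}|\le\CI(\tilde p^{s'}_{s,a},L/n_k(s,a))$ for all $s,a,s'$ with $n_k(s,a)>0$.
\item Choose $\widetilde M_k\in\M_k$ with the largest optimal value at every state, and let $\pi_k$ be an optimal stationary policy for it.
\item Follow $\pi_k$ until some step raises a visit count to a checkpoint. That step is a \emph{trigger}.
\item Follow $\pi_k$ for $H$ further steps. These are \emph{delay} steps.
\end{enumerate}
\end{algorithm}

Step 3 is extended value iteration \citep{SL08,JOA10}. Each $\tilde p_{s,a}$ ranges over its own non-empty compact set, so $\widetilde M_k$ and $\pi_k$ can be read off from the fixed point of the monotone contraction $V\mapsto r(s)+\gamma\max_{a,\tilde p_{s,a}}\tilde p_{s,a}\cdot V$. Ties are broken by any fixed rule.

\begin{definition}[Admissibility]
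Define
\[
\tau:=\min\T,\qquad U:=\SA\,|\T|,\qquad B:=96CL/\lambda .
\]
The parameters are \emph{admissible} if $L\ge\log(4CU/\delta)$ and
\begin{equation}\label{eq:adm}
\rd n\ge\min\{n/2,\ 4Bh/\lambda\}\qquad\text{for all integers }n\ge\tau .
\end{equation}
\end{definition}

Condition \eqref{eq:adm} holds if successive checkpoints at most double until they reach $4Bh/\lambda$. The algorithm of \citet{LH12} leaves its main loop when a knownness index changes, which happens exactly when a visit count reaches one of a fixed list of thresholds. Apart from the rounding in Step 1, it is therefore Algorithm \ref{alg} with the parameters listed in Appendix \ref{app:const}.\footnote{The fraction defining $\hat p$ is inverted in their pseudo-code. We read it as the empirical frequency.} We call these the \emph{original parameters}.

\section{Upper PAC Bounds}\label{sec:upper}

We prove one bound for all admissible parameters and then specialise it twice.

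\begin{theorem}\label{thm:gen}
Under Assumption \ref{ass} and with admissible parameters, with probability at least $1-\delta$ Algorithm \ref{alg} makes at most
\[
HU+\frac{4h}\lambda(R+L)
\]
mistakes, where $R:=U+\SA\big(\tau+2B\log(4eh/\lambda)\big)$.
\end{theorem}

\begin{corollary}[The bound of Lattimore and Hutter]\label{cor:lh}
With $C=2$ and the original parameters, with probability at least $1-\delta$ the number of mistakes is at most
\[
\emax/(1-\gamma)\ \le\ H\umax+H\emax .
\]
\end{corollary}

The constants $\umax$ and $\emax$ are theirs and are recalled in Appendix \ref{app:const}. The right side is the explicit bound in their Theorem 3. By their estimate of $\emax$, the left side has the order displayed in that theorem,
\[
\frac{\SA}{\epsilon^2(1-\gamma)^3}\log\frac{\SA}{\delta\epsilon(1-\gamma)}\log^2|S|\,\log^2\frac{|S|}{\epsilon(1-\gamma)}\log^2\log\frac1{1-\gamma}.
\]
Plainer parameters leave only two logarithms.

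\begin{corollary}\label{cor:lean}
Under Assumption \ref{ass}, take $H=0$ and $L=4\log(4C\SA h/(\lambda\delta))$, and let $\T=\{1,2,4,\dots\}$ end at the first power of two that is at least $4Bh/\lambda$. With probability at least $1-\delta$ the number of mistakes is
\[
O\left(\frac{C\,\SA}{\epsilon^2(1-\gamma)^3}\log\frac{\SA}{\delta\epsilon(1-\gamma)^2}\log\frac2{\epsilon(1-\gamma)^2}\right).
\]
\end{corollary}

Both corollaries are substitutions into Theorem \ref{thm:gen}, carried out in Appendix \ref{app:const}.

\subsubsect{Proof Overview}
\begin{enumerate}\itemsep0pt
\item Define a gap $Z_t\in[0,1]$ that is large at a mistake, and a cost $c_t$ whose sum is at most $R$.
\item Deduce $Z_t\le\gamma\E_tZ_{t+1}+c_t$ from Lemma \ref{lem:step} and the Bellman equations.
\item Conclude that $\sum_tZ_t$ is at most about $hR$.
\end{enumerate}

\subsubsect{The gap}
Let $u_k$ be $1-\gamma$ times the optimal value function of $\widetilde M_k$, and let $v_t:=(1-\gamma)V^\pi(s_{1:t})$. Both take values in $[0,1]$. If $t$ lies in episode $k$ and $\tilde p$ denotes the transitions of $\widetilde M_k$, then
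\begin{equation}\label{eq:bell}
u_k(s_t)=(1-\gamma)r(s_t)+\gamma\,\tilde p_{s_t,a_t}\cdot u_k,\qquad
v_t=(1-\gamma)r(s_t)+\gamma\,\E_tv_{t+1}.
\end{equation}
Call $t$ \emph{live} if it is not a delay step and $M\in\M_k$. Define
\[
Z_t:=\ind{t\text{ is live}}\,\big(g(u_k(s_t))-v_t\big)_+\in[0,1].
\]

\subsubsect{The cost}
Let $N_t$ be the number of visits to $(s_t,a_t)$ before time $t$. Define
\[
c_t:=\ind{t\text{ is a trigger}}+f(N_t),\qquad
f(n):=\begin{cases}1&\text{if }n<\tau,\\ \min\{1,2B/n\}&\text{if }\tau\le n<8Bh/\lambda,\\ 0&\text{otherwise.}\end{cases}
\]
Both $Z_t$ and $c_t$ are functions of $s_{1:t}$. Each pair reaches each count at most once. So there are at most $U$ triggers, and on every trajectory
\begin{equation}\label{eq:budget}
\sum_tc_t\le U+\SA\left(\tau+\int_0^{8Bh/\lambda}\min\{1,2B/x\}\,dx\right)=R .
\end{equation}

\subsubsect{Analysis}
Three lemmas give the theorem.

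\begin{lemma}\label{lem:model}
The probability that $M\notin\M_k$ for some $k$ is at most $\delta/2$.
\end{lemma}

\begin{lemma}\label{lem:drift}
For every $t$ we have $Z_t\le\gamma\E_tZ_{t+1}+c_t$.
\end{lemma}

\begin{lemma}\label{lem:count}
Let $Z_t\in[0,1]$ and $c_t\ge0$ be any adapted sequences with $Z_t\le\gamma\E_tZ_{t+1}+c_t$ for all $t$ and $\sum_tc_t\le R$. Then $P\{\sum_tZ_t>2h(R+L)\}\le2e^{-L}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Since $2e^{-L}\le\delta/2$, the lemmas and \eqref{eq:budget} show that, with probability at least $1-\delta$, every non-delay step is live and $\sum_tZ_t\le2h(R+L)$. At a live mistake, optimism gives $u_k(s_t)\ge(1-\gamma)V^*(s_t)>v_t+\lambda$, and so $Z_t>\lambda/2$ by \eqref{eq:g}. Hence there are at most $4h(R+L)/\lambda$ live mistakes. There are at most $HU$ delay steps.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:model}]
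Generate the successive next-states of each pair in advance, as an i.i.d.\ sequence. Apply \eqref{eq:conc} with $b=L/n$ to each pair, each of its possible next-states and each $n\in\T$. The failure probabilities sum to at most $2CUe^{-L}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
The claim is trivial if $t$ is not live or if $c_t\ge1$. Otherwise $t$ is live and not a trigger, so $t+1$ is live and lies in the same episode $k$. Also $N_t\ge\tau$, and no checkpoint has yet been reached in this episode, so $n:=n_k(s_t,a_t)\ge\rd{N_t}$. By \eqref{eq:adm}, we have $B/n\le2B/N_t=c_t$ if $N_t<8Bh/\lambda$, and $B/n\le\lambda/(4h)$ otherwise. Now use \eqref{eq:bell} and convexity, followed by \eqref{eq:g} and Lemma \ref{lem:step} with $b=L/n$:
\begin{align*}
g(u_k(s_t))&\le(1-\gamma)\,g(r(s_t))+\gamma\,g(\tilde p_{s_t,a_t}\cdot u_k)\\
&\le(1-\gamma)r(s_t)-\frac\lambda{4h}+\gamma\,\E_tg(u_k(s_{t+1}))+\frac Bn\\
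&\le(1-\gamma)r(s_t)+\gamma\,\E_tg(u_k(s_{t+1}))+c_t .
\end{align*}
Subtract the equation for $v_t$ in \eqref{eq:bell} to get $g(u_k(s_t))-v_t\le\gamma\E_tZ_{t+1}+c_t$. The right side is non-negative, so it also bounds $Z_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Put $Y_t:=2-\gamma Z_t\in[1,2]$. Then
\[
\E_tY_{t+1}\le2-Z_t+c_t=Y_t+c_t-\frac{Z_t}h\le Y_t\left(1+c_t-\frac{Z_t}{2h}\right)\le Y_t\exp\left(c_t-\frac{Z_t}{2h}\right).
\]
Thus $Y_t\exp\sum_{i<t}(Z_i/(2h)-c_i)$ is a supermartingale with mean at most $2$. Since $Y_t\ge1$ and $\sum_ic_i\le R$, monotone convergence gives $\E\exp(\sum_tZ_t/(2h))\le2e^R$. Apply Markov's inequality.
\end{proof}

\section{Eliminating the Rounding}\label{sec:round}

Suppose Step 1 uses all the samples, as printed in \citet{LH12}. Only the proof of Lemma \ref{lem:model} is affected, because elsewhere we used just $n_k(s_t,a_t)\ge\rd{N_t}$. Granting their confidence lemma, Section \ref{sec:upper} therefore applies to their algorithm word for word. The next theorem does without that lemma.

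\begin{theorem}\label{thm:all}
Let $C=2$ and run Algorithm \ref{alg} without rounding. The conclusion of Corollary \ref{cor:lh} holds in each of the following cases.
\begin{enumerate}\itemsep0pt
\item The original parameters are used and $\SA\ge4L$.
\item The original parameters are computed from $\delta/(8L)$ in place of $\delta$. Here $L$ and the bound itself still refer to $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
First take the original parameters, and let $\bar b:=(\lambda/(32h))^2$. Each pair has a single Bernoulli parameter $x$. Call episode $k$ \emph{good} if every pair with $n:=n_k(s,a)>0$ satisfies
\begin{equation}\label{eq:good}
|\hat x_n-x|\le\CI(x,\max\{L/n,\bar b\}).
\end{equation}
In the definition of a live step, replace $M\in\M_k$ by the condition that $k$ is good.

\subsubsect{Confidence}
Let $b_i:=2e^{-i/L}$ and $J:=\lceil2L|\I|\rceil$, with $\I$ as in Appendix \ref{app:const}. Since $|\I|\ge4+\log(h/\lambda)$, we have $b_J\le\bar b$. For a fixed pair and $1\le i\le J$, Lemma \ref{lem:max} gives
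\[
P\{\exists n\ge L/b_{i-1}:|\hat x_n-x|>\CI(x,b_i)\}\le2\exp(-Le^{-1/L})\le2e^{1-L}.
\]
Outside these $J$ events, \eqref{eq:good} holds for all $n$. Indeed, for $n\le L/2$ its right side is at least $1$. For larger $n$, take the largest $i\le J$ with $n\ge L/b_{i-1}$ and note that $b_i\le\max\{L/n,\bar b\}$. So all episodes are good except with probability $2e^{1-L}J\SA\le2L\delta/\SA$.

\subsubsect{Drift}
In a good episode Lemma \ref{lem:step} applies with $b=\max\{L/n,\bar b\}$. Its error term is at most $\max\{B/n,\lambda/(4h)\}$, so the proof of Lemma \ref{lem:drift} goes through.

\subsubsect{Optimism}
In a good episode, form $M'$ from $M$ by replacing $p_{s,a}$ with $\hat p_{s,a}$ wherever $n_k(s,a)>L/\bar b$. Then $M'\in\M_k$, and no transition distribution has moved by more than $\sqrt{\bar b/2}\le\lambda/(4h)$ in total variation. The Bellman equations show that $D:=(1-\gamma)\|V^*-V^*_{M'}\|_\infty$ satisfies $D\le\gamma D+\lambda/(4h)$, so $D\le\lambda/4$. A live mistake therefore has $Z_t>\lambda/4$.

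\smallskip
By Lemma \ref{lem:count} and \eqref{eq:sub} below, the number of mistakes is at most $HU+8h(R+L)/\lambda\le5hm\umax$, except with probability $\delta(1/2+2L/\SA)$. Since $\emax=24m\umax$, this proves case 1. Replacing $\delta$ by $\delta/(8L)$ at most triples $L$ and $m$. The failure probability is then at most $\delta(1/2+3L)/(8L)\le\delta$, and the bound is at most $15hm\umax\le h\emax$. This proves case 2.
\end{proof}

We make no unconditional claim at confidence $1-\delta$ when $\SA<4L$ and neither the sample sizes nor $\delta$ are adjusted.

\section{Conclusion}

\subsubsect{Summary}
The cubic dependence on the horizon can be read off from the proof. A pair with $n$ samples costs about $1/(\lambda n)$ per visit, which sums to about $1/\lambda$. Each unit of cost supports about $h$ units of gap, and each mistake uses about $\lambda$ units. The result is $h/\lambda^2=\epsilon^{-2}(1-\gamma)^{-3}$ mistakes per pair, up to logarithms. Corollary \ref{cor:lean} shows that the algorithm needs neither delays nor knownness indices.

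\subsubsect{Limitations}
For dense transitions the factor $C=|S|$ remains, as it does in \citet{LH14}. We have not revisited the lower bound.

\appendix

\section{Technical Results}

Section \ref{sec:round} uses the standard maximal form of \eqref{eq:conc}. See \citet{HRMS20} for the general method.

\begin{lemma}\label{lem:max}
For all $a,b>0$ we have $P\{\exists n\ge a:|\hat x_n-x|>\CI(x,b)\}\le2e^{-ab}$.
\end{lemma}

\begin{proof}
We may assume $\sigma^2:=x(1-x)>0$. Let $w:=\CI(x,b)$ and $\psi(\theta):=\log\E e^{\theta(\hat x_1-x)}$. The bounds of Hoeffding and Bernstein are $\psi(\theta)\le\theta^2/8$ and, for $0<\theta<3$, $\psi(\theta)\le\sigma^2\theta^2/(2-2\theta/3)$ \citep[Chapter 2]{BLM13}. So either $\theta=4w$ or $\theta=w/(\sigma^2+w/3)$ satisfies $\theta w-\psi(\theta)\ge b$. If $\hat x_n-x>w$ for some $n\ge a$, then the positive mean-one martingale $\exp(n\theta(\hat x_n-x)-n\psi(\theta))$ exceeds $e^{ab}$. By Ville's maximal inequality this has probability at most $e^{-ab}$. For the lower tail, replace $x$ by $1-x$.
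\end{proof}

\section{Constants}\label{app:const}

\subsubsect{The original parameters}
Let $\mathcal Z(a)$ consist of the numbers $2^i-2$, $i\ge1$, up to and including the first that is at least $a$. In our notation the constants of \citet{LH12} are
\begin{align*}
\K&:=\mathcal Z(|S|), & \I&:=\{0,1,\dots,\lceil\log_2(8|S|h/\lambda)\rceil\},\\
\beta&:=\lceil\tfrac12\log_2h\rceil, & \umax&:=\SA\,|\K|\,|\I|,\\
L&:=\log(4\SA\umax/\delta), & m&:=20L\,|\K|\,|\I|\,|\mathcal Z(\beta)|^2\,h^{2/\beta}/\lambda^2,\\
H&:=h\log(8|S|/\lambda), & \emax&:=24\,m\,\umax .
\end{align*}
They write $L_1$ for $L$. The delay $H$ may be rounded either way. Their knownness index at level $\iota\in\I$ is the largest $z\in\K$ for which $z2^\iota\lambda m/(4|S|)$ is at most the visit count. The checkpoints are therefore
\[
\T:=\left\{\left\lceil z2^\iota\lambda m/(4|S|)\right\rceil:\ z\in\K\setminus\{0\},\ \iota\in\I\right\}.
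\]

\begin{proof}[Proof of Corollary \ref{cor:lh}]
We have $|\K|\ge2$, $|\mathcal Z(\beta)|\ge2$ and $|\I|\ge5$, so $\lambda m\ge800L/\lambda\ge4B$. Also $U\le\umax$ and $\SA\ge2=C$, which gives the condition on $L$. The checkpoints with $z=2$ start at $\tau\le\lambda m$, at most double at each step, and end at or above $4hm\ge4Bh/\lambda$. So the parameters are admissible.

Next, $\log(4eh/\lambda)\le|\I|$ gives
\[
R+L=(U+L)+\SA\tau+2B\SA\log(4eh/\lambda)\le\left(\tfrac1{400}+\tfrac1{10}+\tfrac14\right)\lambda m\umax .
\]
Together with $H\le h|\I|\le hm$, this shows
\begin{equation}\label{eq:sub}
HU\le hm\umax,\qquad \frac{4h}\lambda(R+L)\le2hm\umax .
\end{equation}
The bound in Theorem \ref{thm:gen} is thus at most $3hm\umax\le h\emax$, and $h\le H$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lean}]
Condition \eqref{eq:adm} is immediate, with $\tau=1$. Put $X:=C\SA h/(\lambda\delta)$. Then $L\le16X$ and $4Bh/\lambda\le6144X^3$, so $|\T|\le15+3\log_2X\le18X$. Hence $4CU/\delta\le72X^2\le e^L$, and the parameters are admissible. Since $|\T|=O(L)$, we have $R+L=O(C\SA L\lambda^{-1}\log(2h/\lambda))$. Substitute this into Theorem \ref{thm:gen}.
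\end{proof}

\section{Table of Notation}

\begin{tabular}{lp{11cm}}
$h,\ \lambda$ & The horizon $1/(1-\gamma)$ and the rescaled accuracy $\epsilon(1-\gamma)$.\\
$C$ & The bound on the number of next-states of a pair.\\
$g$ & The identity plus a small quadratic correction.\\
$\T,\ \tau,\ \rd n$ & The checkpoints, the first checkpoint, and rounding down to a checkpoint.\\
$H,\ L$ & The delay and the confidence level.\\
$U$ & $\SA\,|\T|$, which bounds the number of triggers.\\
$B$ & $96CL/\lambda$. A pair with $n$ samples has one-step error at most $B/n$.\\
$u_k,\ v_t$ & The optimistic value and the agent's value, rescaled to $[0,1]$.\\
$Z_t,\ c_t,\ R$ & The gap, the cost, and the bound on the total cost.
\end{tabular}

\end{document}
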